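\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{Nonperishable Inventory under Arbitrary Stationary Demand - Exact Worst-case Cost Ratios and the Optimality of a Newsvendor-based Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The newsvendor-based policy orders up to an empirical demand quantile whenever leftover stock permits. Its regret is known to be sublinear when demands are independent. We ask what it costs when demand is only stationary with a finite mean, so that sales may cluster and unsold items may be stranded for arbitrarily long. Let $h$ and $b$ be the holding and shortage cost rates. Over long horizons, the policy's worst-case cost ratio to the best base-stock level is exactly $2+h/b$. No policy with sublinear regret under independent demand has a smaller ratio. When that requirement is dropped, the best ratio is exactly $r+3/2-\sqrt{r^2-3/4}$ for $r=b/h\geq 1$, and $1+1/r$ for $r\leq 1$. For $r>1$ it is attained by the running maximum of a lower, slightly randomized, empirical quantile. Ratios arbitrarily close to 1 become attainable once stock can be discarded, so these constants are prices of nonperishability.

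\vspace*{3mm}\noindent{\bf Keywords: }Inventory Control; Newsvendor; Stationary Demand; Competitive Ratio; Empirical Quantile; Maximal Inequality
\end{abstract}

\newpage

\section{Introduction}

A firm that learns demand from its own history will sometimes order too much. If the item is nonperishable, the mistake stays on the shelf until customers remove it. Independent demand makes this fairly harmless, because the sales that prompted an order are evidence that more will come. Dependent demand gives no such assurance. A run of good periods may be followed by a long silence, and an adaptive policy is likely to enter that silence with a full shelf.

Much of the learning literature assumes independence. Huh and Rusmevichientong \cite{HR09} studied gradient-based ordering, and Besbes and Muharremoglu \cite{BM13} studied the repeated newsvendor problem. Our starting point is Katehakis, Yang, and Zhou \cite{KYZ15}, later extended in \cite{KYZ20}. Their newsvendor-based policy targets the empirical quantile at level $\beta=b/(h+b)$ and keeps any stock above the target. For independent and identically distributed (i.i.d.) demand on $\{0,1,...,\bar d\}$, they proved a worst-case regret of $O(T^{1/2+\epsilon})$ over $T$ periods. A notable feature of their bound is that it covers demands which are zero nearly all the time.

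Work that goes beyond independence typically gives up this feature. Hihat et al. \cite{HGGB23} allowed adversarial demand, and showed that sublinear regret then needs a non-degeneracy condition. Theirs asks demand to exceed a fixed positive amount with conditional probability at least $\mu$ in every period. Ichikawa, Takemura, and Matsuoka \cite{ITM26} instead bounded the time needed to sell out. Pineci and Xu \cite{PX26} obtained the rate $\sqrt{T/\mu}$, up to logarithmic factors, along with a matching lower bound. These guarantees become vacuous when demand can vanish for a fixed fraction of the horizon. For arbitrary stationary ergodic sequences, Biau and Patra \cite{BP11} built consistent quantile predictors, but no stock is carried over in their problem.

Multiplicative guarantees have been studied in other settings. Levi et al. \cite{LPRS07} gave a 2-approximation of the optimal policy under correlated demand whose law is known. Levi, Roundy, and Shmoys \cite{LRS07} bounded relative errors when independent samples are available. Closest to us in spirit, Besbes and Mouchtaki \cite{BMo23} found the exact worst-case cost ratio of the empirical quantile, and a minimax rule, for one newsvendor decision based on i.i.d. data.

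We assume only that demand is stationary with a finite mean. There is no mixing condition, no upper bound, and no guarantee that stock will ever sell. We ask by what factor an adaptive policy's cost can exceed that of the best base-stock level, which is the benchmark of \cite{KYZ15}. We are not aware of any earlier guarantee for a learning policy with carryover in this generality.

There are two answers. The first concerns consistent policies, those with sublinear regret under i.i.d. demand. The newsvendor-based policy has a worst-case ratio of exactly $2+h/b$, and no consistent policy does better. So a rule designed for independent demand is, without modification, the most robust among all rules that learn independent demand. The second answer concerns all policies. We find the best ratio in closed form for every $h$ and $b$. It equals 2 when $b=h$ and tends to $3/2$ as $b/h$ grows. In the latter regime, an optimal policy aims at about twice the newsvendor stockout probability and never lowers its target.

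Two of our tools are standard. One is the splitting of the newsvendor cost into binary problems, one for each stock level, which also underlies \cite{BMo23}. The other is the maximal ergodic inequality. The main new ingredient is a sharp inequality for the cost accumulated before a running average first crosses a threshold. Its proof starts from the path decomposition in Riesz's \cite{R32} rising sun lemma.

Section~\ref{model} describes the problem and two policies. Section~\ref{cons} treats consistent policies, and Section~\ref{all} treats all policies. Section~\ref{compare} compares the answers with each other and with the case of free disposal. Section~\ref{end} concludes.

\section{Problem and Policies}\label{model}

Demands $D_0,D_1,...$ form a strictly stationary sequence of nonnegative random variables with a finite mean. They may be discrete or continuous, and they are fully observed. The firm sees $D_0$ before its first decision and starts with no stock. In period $t=1,2,...$ it orders up to $y_t$ and pays $c(y_t,D_t)$, where
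\[ c(y,d)=h\cdot(y-d)^++b\cdot(d-y)^+,\qquad h,b>0. \]
Write $r=b/h$ and $\beta=b/(h+b)$.

In a policy ${\bf y}=(y_1,y_2,...)$, each $y_t$ is a function of $D_0,...,D_{t-1}$ and possibly of an independent random seed. As in \cite{KYZ15}, the horizon is not an input. Nonperishability means that, on every history,
\begin{equation}\label{feas}
y_{t+1}\geq y_t-D_t.
\end{equation}
Our policies have $y_t\geq 0$, so they suit both backlogging and lost sales. Our period 0 corresponds to the first period of \cite{KYZ15}, in which nothing is ordered. We leave out its cost, since no multiplicative guarantee is possible before any demand has been seen.

Let
\[ C^T({\bf y})=\sum_{t=1}^T\E[c(y_t,D_t)],\qquad Q^*=\min_{y\geq 0}\E[c(y,D_0)]. \]
The best base-stock level costs $TQ^*$, whatever the dependence among demands. Let $\Gamma^T({\bf y})$ be the least $\gamma\geq0$ such that $C^T({\bf y})\leq\gamma TQ^*$ for every stationary demand with a finite mean, or $+\infty$ if there is none. The worst-case ratio is
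\[ \Gamma({\bf y})=\limsup_{T\rightarrow\infty}\Gamma^T({\bf y}). \]
The worst demand law may change with $T$, just as it may for worst-case regret. Any finite list of demands, repeated periodically and entered at a uniformly random position, is stationary. Hence a bound on $\Gamma^T$ also holds for every such list, on average over the date at which the policy is launched.

Our lower bounds hold under a weaker requirement. For $\gamma\geq0$, call ${\bf y}$ {\em $\gamma$-safe} if there are $\epsilon_T\rightarrow0$ such that, for all large $T$ and all stationary $\{0,1\}$-valued demands,
\begin{equation}\label{safe}
C^T({\bf y})\leq\gamma TQ^*+\epsilon_TT.
\end{equation}
Such demands have $Q^*\leq h$, so a policy with finite $\Gamma({\bf y})$ is $\Gamma({\bf y})$-safe. Call ${\bf y}$ {\em consistent} if $C^T({\bf y})-TQ^*=o(T)$ under every i.i.d. Bernoulli demand.

For a distribution function $F$, let $F^{-1}(z)=\min\{x\geq0\mid F(x)\geq z\}$. Let $\hat F_t$ be the empirical distribution function of $D_0,...,D_{t-1}$. The {\em newsvendor-based policy} ${\bf y}^N$ of \cite{KYZ15} is
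\begin{equation}\label{yN}
\hat y_t=\hat F_t^{-1}(\beta),\qquad y^N_1=\hat y_1,\qquad y^N_t=\hat y_t\vee(y^N_{t-1}-D_{t-1}).
\end{equation}
It is consistent by Theorem 2 of \cite{KYZ15}, the regret bound quoted in the introduction.

We next define the {\em record policy} ${\bf y}^R$. When $r\leq1$, it simply sets $y^R_t=D_0$ for all $t$. When $r>1$, let
\begin{equation}\label{wdef}
w=r+\frac12-\sqrt{r^2-\frac34},\qquad\theta=\frac1{rw}.
\end{equation}
Here $w$ is the smaller root of $w^2-(2r+1)w+r+1$. This quadratic is positive at $1/r$ and negative at 1, so $1/r<w<1$ and $0<\theta<1$. Draw $U$ once, uniformly from $(0,1)$, and use it as the weight of the first observation:
\begin{equation}\label{yR}
\tilde F_t(x)=\frac{U\cdot\one(D_0\leq x)+\sum_{s=1}^{t-1}\one(D_s\leq x)}{U+t-1},\qquad y^R_t=\max_{1\leq s\leq t}\tilde F_s^{-1}(1-\theta).
\end{equation}
These levels never decrease, so~(\ref{feas}) holds. Both policies order integer amounts when demand is integer-valued.

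For a stock level $x\geq0$, put
\[ X_t=\one(D_t>x),\qquad p=\PP[D_0>x],\qquad q=1-p, \]
with the dependence on $x$ suppressed. Then $C^T({\bf y})=\int_0^\infty C^T_x({\bf y})\,dx$, where
\begin{equation}\label{layer}
C^T_x({\bf y})=\sum_{t=1}^T\E[h\cdot\one(y_t>x)(1-X_t)+b\cdot\one(y_t\leq x)X_t].
\end{equation}
Since $p$ is nonincreasing in $x$, one base-stock level makes the cheaper choice at every $x$. Thus
\begin{equation}\label{qstar}
Q^*=\int_0^\infty\min\{bp,hq\}\,dx.
\end{equation}
To show $\Gamma^T({\bf y})\leq\gamma$, it therefore suffices to bound $C^T_x({\bf y})$ by both $\gamma bpT$ and $\gamma hqT$.

We also use the maximal ergodic inequality (Wiener \cite{W39}, Yosida and Kakutani \cite{YK39}). For any nonnegative stationary sequence $\xi_0,\xi_1,...$ and any $z>0$,
\begin{equation}\label{maxi}
\PP\Big[\sup_{n\geq1}\frac{\xi_0+\cdots+\xi_{n-1}}{n}\geq z\Big]\leq\frac{\E[\xi_0]}{z}.
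\end{equation}

\section{Consistency-constrained Bound}\label{cons}

We first bound the cost of the newsvendor-based policy.

\begin{proposition}\label{p1}
For every $T\geq1$,
\[ \Gamma^T({\bf y}^N)\leq2+\max\Big\{\frac1r,\frac{r+1}T\Big\}. \]
\end{proposition}

Appendix~\ref{appA} contains the proofs for this section. The analysis in \cite{KYZ15} estimates how quickly demand clears excess stock, which cannot be done here. Instead, we allow a level to remain stocked forever once the target has passed it. By~(\ref{maxi}), the chance of this is at most $p/(1-\beta)$, small enough to be paid for by the benchmark's own shortage cost.

Although this estimate looks wasteful, consistency forces a policy to incur it in full.

\begin{proposition}\label{p2}
If a policy is consistent and $\gamma$-safe, then $\gamma\geq2+1/r$.
\end{proposition}

The proof uses Bernoulli demand switched on and off by a hidden two-state Markov chain. While the chain is on, stocking one unit is barely worthwhile. A consistent policy launched at such a time must learn to stock, and it is left holding the unit when demand stops. The argument applies even to policies that are told the horizon. Together, the two propositions give our first main result.

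\begin{theorem}\label{t1}
For all $h,b>0$,
\[ \Gamma({\bf y}^N)=\min_{{\bf y}\ \mathrm{consistent}}\Gamma({\bf y})=2+\frac hb. \]
Moreover, $C^T({\bf y}^N)\leq(2+h/b)\cdot TQ^*$ for every $T\geq r(r+1)$ and every stationary demand with a finite mean.
\end{theorem}

In particular, the ratio cannot be improved by a burn-in phase, by trimming outliers, or by testing for dependence, as long as consistency is kept.

\section{Unconstrained Bound}\label{all}

We now allow all policies. Define
\begin{equation}\label{gstar}
\gamma^*(r)=\left\{\begin{array}{ll}
1+1/r,&\mbox{ when }r\leq1,\\
r+3/2-\sqrt{r^2-3/4},&\mbox{ when }r\geq1,
\end{array}\right.
\end{equation}
so that $\gamma^*(r)=1+w$ for $r>1$.

When $r>1$, the record policy starts stocking a level once the running frequency of demands above it exceeds $\theta$. Inequality~(\ref{maxi}) controls the cost of starting by mistake. We also need the cost of starting late. The following deterministic inequality bounds it in total over all launch dates.

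\begin{proposition}\label{p3}
Let $r>1$ and $T>0$, with $w$ and $\theta$ as in~(\ref{wdef}). Let $X:[0,\infty)\rightarrow\{0,1\}$ be right-continuous, have finitely many jumps, and equal 1 eventually. Define
\[ \tau(a)=\inf\Big\{t>0\ \Big|\ \int_a^{a+t}X>\theta t\Big\},\qquad
\phi(a)=\int_a^{a+(\tau(a)\wedge T)}((r+1)X-1). \]
Then
\[ \int_0^\infty\phi(a)\,da\leq wT\int_0^\infty(1-X(a))\,da. \]
\end{proposition}

Appendix~\ref{appB} contains the proofs for this section. In units of $h$, the number $\phi(a)$ is the shortage cost paid less the holding cost saved while a policy launched at $a$ waits. Launches that start stocking within the horizon have nested waiting intervals, and on average they cost less than the allowance $wT$. Some of the other launches cost more. The proof shows that the savings of the first kind always cover the overruns of the second. A bound for the record policy follows.

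\begin{proposition}\label{p4}
For every $T\geq1$,
\[ \Gamma^T({\bf y}^R)\leq\gamma^*(r)+\frac{r+1}T. \]
\end{proposition}

The weight $U$ makes the launch date uniform in continuous time, and it cannot simply be omitted. For example, $r=1+\sqrt5$ gives $\theta=1/2$ and $\gamma^*(r)\approx1.618$. If $U$ is replaced by 1, alternating demand $0,1,0,1,...$ with a random phase produces the ratio $(r+1)/2\approx2.118$. For divisible items, one can order up to the mean of $y^R_t$ over $U$. This policy is deterministic, and by convexity it costs no more.

The record policy uses very little of the demand history. Still, no use of the rest can help.

\begin{proposition}\label{p5}
If a policy is $\gamma$-safe, then $\gamma\geq\gamma^*(r)$.
\end{proposition}

Suppose the firm has seen $a$ zeros followed by $k$ ones. This could be the end of a brief burst, or the recovery from a long pause. The first possibility limits how often the firm may stock after such histories, and the second limits how often it may refuse. We average both limits over all time scales and find them incompatible when $\gamma<\gamma^*(r)$. Propositions~\ref{p4} and~\ref{p5} give our second main result.

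\begin{theorem}\label{t2}
For all $h,b>0$, with the minimum taken over all possibly randomized policies,
\[ \Gamma({\bf y}^R)=\min_{\bf y}\Gamma({\bf y})=\gamma^*(b/h). \]
\end{theorem}

Since $\gamma^*>3/2$, no policy is 1-safe. Thus the worst-case regret over stationary demands is never sublinear, even on $\{0,1\}$.

\section{Comparison Study}\label{compare}

Table~\ref{tab} evaluates the formulas in Theorems~\ref{t1} and~\ref{t2}. As $r$ grows, the two ratios tend to 2 and $3/2$, and $\theta/(1-\beta)$ tends to 2.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{Newsvendor-based policy}&\multicolumn{2}{c}{Record policy}\\
$r=b/h$&quantile $\beta$&ratio&quantile $1-\theta$&ratio\\\hline
1&0.500&3.000&--&2.000\\
2&0.667&2.500&0.283&1.697\\
4&0.800&2.250&0.580&1.595\\
9&0.900&2.111&0.795&1.542\\
19&0.950&2.053&0.899&1.520\\
99&0.990&2.010&0.980&1.504
\end{tabular}
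\caption{Target Quantiles and Exact Worst-case Ratios}\label{tab}
\end{table}

Dependence alone does not account for these losses. They disappear when stock can be discarded.

\begin{proposition}\label{p6}
If constraint~(\ref{feas}) is removed, then $\inf_{\bf y}\Gamma({\bf y})=1$.
\end{proposition}

The proof, in Appendix~\ref{appC}, runs Zinkevich's \cite{Z03} projected gradient method separately at each stock level.

\section{Concluding Remarks}\label{end}

Under arbitrary stationary demand, the best worst-case ratio is 1 with free disposal, $\gamma^*(b/h)$ without it, and $2+h/b$ when consistency is also required. The newsvendor-based policy attains the last value.

Several questions remain. Theorem~\ref{t2} concerns policies that do not know the horizon, and the constant may be smaller when $T$ is known. For indivisible items and $b>h$, our optimal policy is randomized, and we have not determined whether a deterministic one can match it. Censored observations and positive lead times are also outside our analysis.

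\begin{thebibliography}{99}

\bibitem{BMo23} O. Besbes and O. Mouchtaki. How big should your data really be? Data-driven newsvendor: Learning one sample at a time. {\em Management Science}, 69, 2023.

\bibitem{BM13} O. Besbes and A. Muharremoglu. On implications of demand censoring in the newsvendor problem. {\em Management Science}, 59:1407--1424, 2013.

\bibitem{BP11} G. Biau and B. Patra. Sequential quantile prediction of time series. {\em IEEE Transactions on Information Theory}, 57, 2011.

\bibitem{HGGB23} M. Hihat, S. Ga\"{\i}ffas, G. Garrigos, and S. Bussy. Online inventory problems: Beyond the i.i.d. setting with online convex optimization. {\em Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem{HR09} W. T. Huh and P. Rusmevichientong. A nonparametric asymptotic analysis of inventory planning with censored demand. {\em Mathematics of Operations Research}, 34:103--123, 2009.

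\bibitem{ITM26} K. Ichikawa, K. Takemura, and T. Matsuoka. Online inventory optimization in non-stationary environment. {\em International Conference on Learning Representations}, 2026.

\bibitem{KYZ15} M. N. Katehakis, J. Yang, and T. Zhou. Inventory control involving unknown demand of discrete nonperishable items - Analysis of a newsvendor-based policy. arXiv:1510.06463, 2015.

\bibitem{KYZ20} M. N. Katehakis, J. Yang, and T. Zhou. Dynamic inventory and price controls involving unknown demand on discrete nonperishable items. {\em Operations Research}, 68:1335--1355, 2020.

\bibitem{LPRS07} R. Levi, M. P\'al, R. O. Roundy, and D. B. Shmoys. Approximation algorithms for stochastic inventory control models. {\em Mathematics of Operations Research}, 32:284--302, 2007.

\bibitem{LRS07} R. Levi, R. O. Roundy, and D. B. Shmoys. Provably near-optimal sampling-based policies for stochastic inventory control models. {\em Mathematics of Operations Research}, 32:821--839, 2007.

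\bibitem{PX26} A. Pineci and Y. Xu. Optimal hidden-target learning for online inventory optimization on general convex sets. arXiv:2606.14679, 2026.

\bibitem{R32} F. Riesz. Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood. {\em Journal of the London Mathematical Society}, 7:10--13, 1932.

\bibitem{W39} N. Wiener. The ergodic theorem. {\em Duke Mathematical Journal}, 5:1--18, 1939.

\bibitem{YK39} K. Yosida and S. Kakutani. Birkhoff's ergodic theorem and the maximal ergodic theorem. {\em Proceedings of the Imperial Academy, Tokyo}, 15:165--168, 1939.

\bibitem{Z03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. {\em International Conference on Machine Learning}, 2003.

\end{thebibliography}

\newpage
\noindent{\bf\Large Appendices}
\appendix
\numberwithin{equation}{section}

\section{Proofs of Section~\ref{cons}}\label{appA}

\noindent{\bf Proof of Proposition~\ref{p1}: }Fix a level $x$. Let $K_t=X_0+\cdots+X_{t-1}$ and $Z_t=t-K_t$. Then $\hat y_t>x$ exactly when $K_t>(1-\beta)t$. Induction in~(\ref{yN}) gives
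\[ \hat y_t\leq y^N_t\leq\max_{s\leq t}\hat y_s. \]
By the second inequality and~(\ref{maxi}), $\PP[y^N_t>x]\leq p/(1-\beta)$. So by~(\ref{layer}),
\begin{equation}\label{a1}
C^T_x({\bf y}^N)\leq T\Big(\frac{hp}{1-\beta}+bp\Big)=\Big(2+\frac1r\Big)bpT.
\end{equation}

For the other bound, the holding part of~(\ref{layer}) is at most $hqT$. Let $M$ count the periods $t\in\{1,...,T\}$ with $y^N_t\leq x$ and $X_t=1$. Suppose $M\geq1$, and let $t$ be the last such period. Then $\hat y_t\leq x$, so $Z_t\geq\beta t$ and $bK_t\leq hZ_t$. Also, $M\leq K_t+1$. In all cases, therefore,
\[ bM\leq hZ_T+b\cdot\one(Z_t\geq\beta t\mbox{ for some }t\geq1). \]
Applying~(\ref{maxi}) to the sequence $1-X_t$ gives $b\,\E[M]\leq hqT+bq/\beta$. Since $b/\beta=h(r+1)$,
\begin{equation}\label{a2}
C^T_x({\bf y}^N)\leq\Big(2+\frac{r+1}T\Big)hqT.
\end{equation}
Now combine~(\ref{a1}) and~(\ref{a2}) with~(\ref{qstar}). \qed

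\noindent{\bf Proof of Proposition~\ref{p2}: }For $\{0,1\}$-valued demand, replace each $y_t$ by its projection on $[0,1]$. This does not raise any cost. The projected levels satisfy
\begin{equation}\label{clip}
c(y_t,0)=hy_t,\qquad c(y_t,1)=b(1-y_t),\qquad y_{t+1}\geq y_t\ \mbox{ if }D_t=0.
\end{equation}
Fix $p\in(1-\beta,1)$ and $q=1-p$, so that $bp>hq$. Let $g_t$ be the mean of $y_t$ under i.i.d. Bernoulli($p$) demand. The regret under this demand is $(bp-hq)\sum_{t=1}^T(1-g_t)$. Consistency thus gives
\begin{equation}\label{ces}
\sum_{t=1}^T(1-g_t)=o(T).
\end{equation}

Fix $\delta\in(0,1)$ and take $T>1/\delta$. Consider a stationary Markov chain that moves from ``on'' to ``off'' with probability $\rho=1/(\delta T)$, and from ``off'' to ``on'' with probability $\delta/T$. It is on with probability $\pi=\delta^2/(1+\delta^2)$. Given the chain, let demands be independent, Bernoulli($p$) in on-periods and 0 in off-periods. This demand is stationary, and $Q^*\leq bp\pi$.

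Given the chain and the past, the expected cost of an on-period is at least $\min\{bp,hq\}=hq$. So on-periods contribute at least $\pi Thq$ to $C^T({\bf y})$.

For $j=1,...,T$, consider the event that the chain is on in periods $0,...,j-1$ and off in periods $j,...,T$. These events are disjoint, and the $j$th has probability at least $\pi\rho(1-\rho)^{j-1}(1-\delta)$. Given the $j$th event, $y_j$ has mean $g_j$. By~(\ref{clip}), the off-periods then cost at least $h(T-j+1)g_j$ in expectation. Moreover,
\begin{align*}
\sum_{j=1}^T\rho(1-\rho)^{j-1}(T-j+1)g_j
&\geq\sum_{j=1}^\infty\rho(1-\rho)^{j-1}(T-j+1)-\rho T\sum_{j=1}^T(1-g_j)\\
&\geq(1-\delta)T-o(T),
\end{align*}
where we used~(\ref{ces}) and $\rho T=1/\delta$. Inserting these bounds in~(\ref{safe}) and letting $T\rightarrow\infty$, we obtain
\[ h\cdot(q+(1-\delta)^2)\leq\gamma bp. \]
Let $\delta\downarrow0$ and $p\downarrow1-\beta$. Since $b(1-\beta)=h\beta$, we get $\gamma\geq(1+\beta)/\beta=2+1/r$. \qed

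\section{Proofs of Section~\ref{all}}\label{appB}

\noindent{\bf Proof of Proposition~\ref{p3}: }By rescaling time, assume $T=1$. Put
\[ \psi(a)=\phi(a)-w\cdot(1-X(a)). \]
This function is bounded and has bounded support. We must show that $\int\psi\leq0$. Define
\[ \bar\theta=1-\theta,\qquad H=(r+1)\theta-1,\qquad\eta=\frac{H-w}{r+1},\qquad f(\ell)=\bar\theta\ell\Big(w-\frac{H\ell}2\Big). \]
Multiplying the quadratic equation for $w$ by $w+1$ gives $r+1=w(r+2rw-w^2)$. It follows that
\[ H=2w-\frac{w^2}r,\qquad H-w=\frac{w(r-w)}r,\qquad\bar\theta=\frac{(r-w)^2}{r(r+1)}. \]
Therefore
\begin{equation}\label{ids}
w<H<2w,\qquad f(1)=\frac{(r+1)\eta^2}2.
\end{equation}
On $[0,1]$ the function $f$ is nonnegative and concave, with $f(0)=0$. So it is countably subadditive there. We also record that
\begin{equation}\label{fexp}
f(1-\mu)=f(1)+\bar\theta\Big((H-w)\mu-\frac{H\mu^2}2\Big).
\end{equation}

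\noindent{\em Step 1: long dates and bridges.} Let $W(t)=\theta t-\int_0^tX$. It is piecewise linear, with slope $\theta$ where $X=0$ and slope $-\bar\theta$ where $X=1$, and it tends to $-\infty$. Note that $\tau(a)=\inf\{t>0\mid W(a+t)<W(a)\}$.

Call a date $a$ {\em long} if $W\geq W(a)$ on $[a,a+1]$. The long dates form a compact set ${\cal L}$ on which $X=0$ and $\tau\geq1$. With $\Delta(a)=W(a+1)-W(a)$, a long date has $\phi(a)=H-(r+1)\Delta(a)$. Hence
\begin{equation}\label{long}
\psi(a)=(r+1)(\eta-\Delta(a)),\qquad a\in{\cal L}.
\end{equation}
We shall repeatedly use one observation:
\begin{equation}\label{obs}
\mbox{if $W>W(s)$ on $(s,e)$ and $e-s>1$, then all dates just after $s$ are long.}
\end{equation}
Indeed, for small $\delta>0$, $W$ increases on $[s,s+\delta]$ and stays bounded away from $W(s)$ on $[s+\delta,s+1+\delta]$.

Call $[s,e]$ a {\em bridge} if its length $\ell$ is at most 1 and $W(s)=W(e)=\min_{[s,e]}W$. In a bridge, the zeros of $X$ have measure $\bar\theta\ell$ and the ones have measure $\theta\ell$. All but finitely many of its dates have $W(a)>W(s)$. For these, $a+\tau(a)\leq e$ and $\phi(a)=H\tau(a)$.

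Fix $t$ in the bridge. The dates $a\in[s,t]$ with $a+\tau(a)\geq t$ are those with $W(a)=\min_{[a,t]}W$. The function $a\mapsto\min_{[a,t]}W$ rises from $W(s)$ to $W(t)$. Almost everywhere, its slope is $\theta$ at those dates and 0 at the others. So those dates have measure $(W(t)-W(s))/\theta$, and Fubini's theorem gives
\[ \int_s^e\tau(a)\,da=\frac1\theta\int_s^e(W(t)-W(s))\,dt. \]
Let $I$ be the area of the set of pairs $t'<t$ in $[s,e]$ with $X(t')=1$ and $X(t)=0$. Write the last integral as $\iint_{t'<t}W'(t')$ and split the pairs by their values of $X$. It then equals
\[ \theta\Big(\frac{\bar\theta^2\ell^2}2+\theta\bar\theta\ell^2-I\Big)-\bar\theta\Big(\frac{\theta^2\ell^2}2+I\Big)=\frac{\theta\bar\theta\ell^2}2-I. \]
Thus every bridge satisfies
\begin{equation}\label{bridge}
\int_s^e\psi=-f(\ell)-\frac{HI}\theta\leq-f(\ell)\leq0.
\end{equation}

\noindent{\em Step 2: gaps.} Call $(t_1,t_2)$ a {\em gap} if it contains no long date and $t_2\in{\cal L}\cup\{\infty\}$. We claim that the integral of $\psi$ over a gap is nonpositive.

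The set of $t>t_1$ with $W(t)>\min_{[t_1,t]}W$ has finitely many components, all bounded. Let $(s,e)$ be a component with $s<t_2$. By~(\ref{obs}), $e-s\leq1$. If $e>t_2$, then $W(t_2)>W(s)$; since $t_2$ is long, this would force $e>t_2+1>s+1$. So $[s,e]$ is a bridge inside $[t_1,t_2]$. On the rest of the gap, $W$ equals its running minimum, so $X=1$ and $\psi=0$ almost everywhere. The claim follows from~(\ref{bridge}).

The argument also shows that $W(t_2)=\min_{[t_1,t_2]}W$ when $t_2$ is finite. If in addition $t_1$ is long and $t_2\leq t_1+1$, then $[t_1,t_2]$ is itself a bridge.

\medskip\noindent{\em Step 3: blocks.} Call a long date $a$ {\em critical} if $\Delta(a)\leq\eta$. Critical dates form a compact set. By~(\ref{long}), all other long dates have $\psi<0$.

Given a critical date $a_0$, let $s_0$ be the last long date in $[a_0,a_0+1]$ and let $v=W(s_0)$. Then $W\geq v$ on $[s_0,s_0+1]$, an interval that contains $a_0+1$. Let $s$ be the last time in $[s_0,a_0+1]$ at which $W=v$. Let $e$ be the first time in $[a_0+1,\infty)$ at which $W=v$. Both $[s_0,s]$ and $[s,e]$ are bridges, possibly of length zero. For the latter, $e-s\leq1$ follows from~(\ref{obs}) and the choice of $s_0$. We call $[a_0,e]$ the {\em block} of $a_0$, and shall prove that
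\begin{equation}\label{block}
\int_{a_0}^e\psi\leq0.
\end{equation}

This will suffice. Take the block of the first critical date, then the block of the first critical date at or after its end, and so on. Blocks have length at least 1, so the process stops. Apart from finitely many points, what remains consists of non-critical long dates and countably many gaps. Their contributions are nonpositive.

\medskip\noindent{\em Step 4: bridges in a block.} Let $m$ be the measure of ${\cal L}\cap[a_0,s_0]$, and let $\lambda=s-a_0-m$. By Step 2, the rest of $[a_0,s]$ consists of bridges, with total length $\lambda$. Since $W$ has no net change across a bridge,
\begin{equation}\label{rank}
v-W(a)=\theta j(a),\qquad a\in{\cal L}\cap[a_0,s_0],
\end{equation}
where $j(a)$ is the measure of ${\cal L}\cap[a,s_0]$. Define
\[ u=\frac{\Delta(a_0)}\theta,\qquad\sigma=m+\lambda-\frac{\theta(u-m)}{\bar\theta},\qquad z=\frac1{\bar\theta}\int_{a_0+1}^e(1-X). \]
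By~(\ref{rank}), $W(a_0+1)-v=\theta(u-m)\geq0$. Computing the change of $W$ over $[s,a_0+1]$ and over $[a_0+1,e]$ gives
\[ \int_s^{a_0+1}X=\theta(1-u-\lambda),\qquad e-s=1-\sigma+z. \]
Since the first quantity is nonnegative, the second is at most 1, and $a_0$ is critical,
\begin{equation}\label{range}
0\leq z\leq\sigma\leq u+\lambda\leq1,\qquad m\leq u\leq\frac\eta\theta=\frac{H-w}{H+1}.
\end{equation}
In the bridge $[s,e]$, pair the ones before $a_0+1$ with the zeros after it. This shows $I\geq\theta\bar\theta(1-u-\lambda)z$. By~(\ref{bridge}) and subadditivity, the bridges of the block contribute at most $-S$ to~(\ref{block}), where
\begin{equation}\label{slack}
S=f(\lambda)+f(1-\sigma+z)+H\bar\theta(1-u-\lambda)z.
\end{equation}

\noindent{\em Step 5: long dates in a block.} Let $\mu=\min\{\sigma,u\}$. Take a long date $a\in[a_0,s_0]$ and write $j=j(a)$. We have $W(a+1)\geq v$, because $a+1\in[s_0,s_0+1]$. Also, $a-a_0\leq m+\lambda-j$, and $W$ falls at rate at most $\bar\theta$. So
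\[ W(a+1)-v\geq\theta(u-m)-\bar\theta(m+\lambda-j)=\bar\theta(j-\sigma). \]
Since $j\leq u$, we have $(j-\sigma)^+=(j-\mu)^+$. With~(\ref{rank}), this yields
\[ \Delta(a)\geq\theta j+\bar\theta(j-\mu)^+. \]
The map $a\mapsto j(a)$ carries Lebesgue measure on ${\cal L}\cap[a_0,s_0]$ to Lebesgue measure on $[0,m]$. By~(\ref{long}) and $\theta\mu\leq\eta$, these dates contribute at most
\begin{align*}
(r+1)\int_0^\infty(\eta-\theta j-\bar\theta(j-\mu)^+)^+dj
&=(r+1)\Big(\eta\mu-\frac{\theta\mu^2}2+\frac{(\eta-\theta\mu)^2}2\Big)\\
&=f(1)+\bar\theta\Big((H-w)\mu-\frac{(H+1)\mu^2}2\Big)\\
&\leq f(1-\mu).
\end{align*}
The last two lines use~(\ref{ids}) and~(\ref{fexp}).

\medskip\noindent{\em Step 6: comparison.} It remains to show $S\geq f(1-\mu)$. By~(\ref{ids}) and~(\ref{range}), $Hu\leq H-w\leq w$. So~(\ref{fexp}) is increasing on $[0,u]$, and $f(1-u)\geq f(1-\mu)$. The right-hand side of~(\ref{slack}) is concave in $z\in[0,\sigma]$, so only the two endpoints need to be checked.

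Let $z=0$. If $\sigma\leq u$, then $S\geq f(1-\sigma)=f(1-\mu)$. If $\sigma>u$, then $\lambda\in[\sigma-u,1-u]$ by~(\ref{range}). Concavity and subadditivity give
\[ S\geq\min\{f(\sigma-u),f(1-u)\}+f(1-\sigma)\geq f(1-u)=f(1-\mu). \]

Let $z=\sigma$. Then
\[ S\geq f(1)+f(\lambda)+H\bar\theta(1-u-\lambda)\mu. \]
With $u$ and $\mu$ held fixed, the right-hand side is concave in $\lambda\in[0,1-u]$. At $\lambda=0$ it is at least $f(1)+\bar\theta(H-w)\mu$, because $Hu\leq w$. This is at least $f(1-\mu)$ by~(\ref{fexp}). At $\lambda=1-u$ it is at least $f(1-u)\geq f(1-\mu)$. This proves~(\ref{block}). \qed

\noindent{\bf Proof of Proposition~\ref{p4}: }Fix a level $x$. First let $r\leq1$. Since $X_0$ and $X_t$ have the same law,
\[ \PP[X_0=1,X_t=0]=\PP[X_0=0,X_t=1]\leq\min\{p,q\}. \]
Thus $C^T_x({\bf y}^R)\leq(h+b)\min\{p,q\}T\leq(1+1/r)\min\{bp,hq\}T$, as needed.

Now let $r>1$. Define $X(t)=X_{\lfloor t+1-U\rfloor}$ for real $t\geq0$. Because $U$ is uniform and independent of demand, this process is stationary in continuous time. Period $t\geq1$ occupies the interval $[U+t-1,U+t)$. Define $\tau(a)$ and $\phi(a)$ by the formulas in Proposition~\ref{p3}. By~(\ref{yR}),
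\[ \tilde F_s^{-1}(1-\theta)>x\quad\mbox{exactly when}\quad\int_0^{U+s-1}X>\theta(U+s-1). \]
Since $X(\cdot)$ is constant within periods, $y^R_t>x$ exactly when $\tau(0)<U+t-1$.

Apply~(\ref{maxi}) to the averages of $X(\cdot)$ over consecutive intervals of length $2^{-n}$, and let $n\rightarrow\infty$. This gives $\PP[\tau(0)<\infty]\leq p/\theta$. Hence
\begin{equation}\label{b1}
C^T_x({\bf y}^R)\leq T\Big(\frac{hp}\theta+bp\Big)=(1+w)bpT.
\end{equation}

For the other bound, let $n$ be the number of periods $t\in\{1,...,T\}$ with $U+t-1\leq\tau(0)$. We can rewrite~(\ref{layer}) as
\[ C^T_x({\bf y}^R)=hqT+h\,\E[J],\qquad J=\int_U^{U+n}((r+1)X-1). \]
If $X_0=1$, then $\tau(0)=0$ and $J=\phi(0)=0$. If $X_0=0$, then $\tau(0)\geq U$ and $U+n-1\leq\tau(0)\wedge T\leq U+n$. The integrand lies in $[-1,r]$, so in this case $J\leq\phi(0)+r+1$. Therefore $\E[J]\leq\E[\phi(0)]+(r+1)q$.

Fix $L>0$ and reset $X(t)$ to 1 for $t\geq L+T$. This leaves $\phi$ unchanged on $[0,L]$. The new $\phi$ is at least $-T$ on $[L,L+T]$ and vanishes afterwards. Proposition~\ref{p3} thus gives, for the original path,
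\[ \int_0^L\phi\leq wT\int_0^{L+T}(1-X)+T^2. \]
Take expectations, divide by $L$, and let $L\rightarrow\infty$. Stationarity gives $\E[\phi(0)]\leq wqT$. Hence
\begin{equation}\label{b2}
C^T_x({\bf y}^R)\leq\Big(1+w+\frac{r+1}T\Big)hqT.
\end{equation}
Now combine~(\ref{b1}) and~(\ref{b2}) with~(\ref{qstar}). \qed

\noindent{\bf Proof of Proposition~\ref{p5}: }Project the levels on $[0,1]$, so that~(\ref{safe}) and~(\ref{clip}) both hold. We may assume $\epsilon_T\geq0$. Let $\omega=\gamma-1$. For integers $a,k\geq0$ with $a+k\geq1$, let $g(a,k)$ be the mean level chosen after a history of $a$ zeros followed by $k$ ones.

The two constant demands have $Q^*=0$. Demand identically 0 gives $\sum_{a=1}^Tg(a,0)=o(T)$, and $g(a,0)$ is nondecreasing by~(\ref{clip}). Using also demand identically 1, we find
\begin{equation}\label{ends}
g(a,0)=0\ \mbox{ for all }a,\qquad\sum_{k=1}^T(1-g(0,k))=o(T).
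\end{equation}

\noindent{\em Step 1: bursts.} For $1\leq k\leq T$, let demand repeat $k$ ones and $T$ zeros periodically, with a uniform phase. Then $Q^*\leq bk/(T+k)$. A history begins either with $j\in\{1,...,k\}$ ones followed by $T$ zeros, or with $a\in\{1,...,T\}$ zeros followed by $k$ ones and $T$ zeros. Sum the costs over these $T+k$ phases. By~(\ref{clip}) and~(\ref{safe}), for all large $T$,
\begin{equation}\label{burst}
\begin{array}{l}
\displaystyle h(T-k)\sum_{j=1}^kg(0,j)+h\sum_{a=1}^T(T-a-k)^+g(a,k)\\
\displaystyle\qquad\qquad+\ b\sum_{j=0}^{k-1}\sum_{a=1}^{T-k}(1-g(a,j))\leq\gamma bkT+2\epsilon_TT^2.
\end{array}
\end{equation}
First use~(\ref{burst}) with $(j,3T)$ in place of $(k,T)$, keeping only its second term. This yields
\begin{equation}\label{crude}
\sum_{a=1}^Tg(a,j)\leq3\gamma rj+\frac{18\epsilon_{3T}T}h,\qquad0\leq j\leq T,
\end{equation}
where the case $j=0$ comes from~(\ref{ends}).

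Next, fix integers $R\geq1$ and $N>R+1$, and let $A_R=\limsup_{k\rightarrow\infty}k^{-1}\sum_{a=1}^{Rk}g(a,k)$. Put $T=Nk$ in~(\ref{burst}), divide by $hkT$, and let $k\rightarrow\infty$. Using~(\ref{ends}) for the first term and~(\ref{crude}) for the third,
\[ \Big(1-\frac1N\Big)+\Big(1-\frac{R+1}N\Big)A_R+r\Big(1-\frac{1+3\gamma r}N\Big)\leq\gamma r. \]
Letting $N\rightarrow\infty$, we get
\begin{equation}\label{budget}
A_R\leq\xi_0\equiv r\omega-1.
\end{equation}
As $A_R\geq0$, we have $\omega\geq1/r$. This settles the case $r\leq1$. From now on let $r>1$. We may assume $\omega<1$, since otherwise $\omega>w$ already.

\medskip\noindent{\em Step 2: pauses.} Fix $\zeta\in(0,1)$. Let demand repeat $z=\lceil\zeta T\rceil$ zeros and $T$ ones periodically, with a uniform phase. Then $Q^*\leq hz/(T+z)$. By~(\ref{clip}) and~(\ref{ends}), the phases that begin with ones have a total cost of at least
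\[ h\sum_{j=1}^Tg(0,j)\min\{z,T-j+1\}=h\Big(zT-\frac{z^2}2\Big)+o(T^2). \]
The phase that begins with $a$ zeros costs at least $b\sum_{k=1}^{T-a}(1-g(a,k))$. So~(\ref{safe}) gives
\begin{equation}\label{pause}
r\sum_{a=1}^z\sum_{k=1}^{T-a}(1-g(a,k))\leq\Big(\omega\zeta+\frac{\zeta^2}2+o(1)\Big)T^2.
\end{equation}

\noindent{\em Step 3: averaging over scales.} Extend $g$ to positive reals by $g(a,k)=g(\lceil a\rceil,\lceil k\rceil)$. For $\xi>0$ and $n>1$, define
\[ G_n(\xi)=\frac1{\ln n}\int_1^ng(\xi k,k)\,\frac{dk}k\in[0,1],\qquad\kappa(\xi)=\min\Big\{\frac\zeta\xi,\frac1{1+\xi}\Big\}. \]
Fix an integer $R>\xi_0$. By~(\ref{budget}),
\begin{equation}\label{mass}
\limsup_{n\rightarrow\infty}\int_0^RG_n(\xi)\,d\xi\leq\xi_0.
\end{equation}
Up to an error $O(T)$, the double sum in~(\ref{pause}) is the integral of $1-g$ over $\{a\leq\zeta T,\ a+k\leq T\}$. Substitute $a=\xi k$ and discard the part with $\xi>R$. For real $T\rightarrow\infty$, we obtain
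\[ r\int_0^R\int_0^{\kappa(\xi)T}(1-g(\xi k,k))\,k\,dk\,d\xi\leq\Big(\omega\zeta+\frac{\zeta^2}2+o(1)\Big)T^2. \]
Multiply by $T^{-3}/\ln n$ and integrate over $T\in[1,n]$. For $1\leq k\leq\kappa n$,
\[ k\int_{k/\kappa}^nT^{-3}\,dT=\frac{\kappa^2}{2k}-\frac k{2n^2}. \]
On $(0,R]$ we have $0<\kappa(R)\leq\kappa\leq1$. So dropping the term $k/(2n^2)$ and extending the range of $k$ from $[1,\kappa n]$ to $[1,n]$ changes the result by $O(1/\ln n)$. As $n\rightarrow\infty$, therefore,
\[ \frac r2\int_0^R\kappa(\xi)^2(1-G_n(\xi))\,d\xi\leq\omega\zeta+\frac{\zeta^2}2+o(1). \]
Since $\kappa$ is decreasing and $0\leq G_n\leq1$, inequality~(\ref{mass}) implies $\int_0^R\kappa^2G_n\leq\int_0^{\xi_0}\kappa^2+o(1)$. Letting first $n$ and then $R$ tend to infinity,
\begin{equation}\label{area}
\frac r2\int_{\xi_0}^\infty\kappa(\xi)^2\,d\xi\leq\omega\zeta+\frac{\zeta^2}2.
\end{equation}

\noindent{\em Step 4: the constant.} The number $\frac12\int_{\xi_0}^\infty\kappa^2$ is the area of
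\[ \{(a,k)\mid k>0,\ a\geq\xi_0k,\ a+k\leq1,\ a\leq\zeta\}. \]
Without the last condition, this is a triangle of area $1/(2(1+\xi_0))=1/(2r\omega)$. The last condition removes an area of at most $(1-\zeta)^2/2$. So~(\ref{area}) implies
\[ \frac1\omega\leq r(1-\zeta)^2+2\omega\zeta+\zeta^2. \]
Choose $\zeta=(r-\omega)/(r+1)\in(0,1)$. The right-hand side becomes $r-(r-\omega)^2/(r+1)$, and the inequality rearranges to
\[ (\omega+1)\cdot(\omega^2-(2r+1)\omega+r+1)\leq0. \]
Hence $\omega$ is at least the smaller root $w$ of the quadratic factor, and $\gamma\geq1+w=\gamma^*(r)$. \qed

\section{Proof of Section~\ref{compare}}\label{appC}

\noindent{\bf Proof of Proposition~\ref{p6}: }No policy beats $TQ^*$ under i.i.d. demand, so the infimum is at least 1. For the converse, fix $\epsilon>0$ and let $M=h\vee b$. At each level $x$, put $g_t=h(1-X_t)-bX_t$, which is the slope of $c(\cdot,X_t)$ on $[0,1]$. Let $v_1=X_0$, and let $v_{t+1}$ be the projection of $v_t-\epsilon g_t$ on $[0,1]$.

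Order up to $y_t=\int_0^\infty v_t\,dx$. This is finite, because $v_t=0$ at levels above all past demands. Since $D_t=\int_0^\infty X_t\,dx$, we have $c(y_t,D_t)\leq\int_0^\infty c(v_t,X_t)\,dx$. For integer demand, unbiased random rounding of $y_t$ to a neighboring integer leaves the expected cost unchanged.

Fix $x$ and $v\in\{0,1\}$. The projection property gives
\[ \epsilon g_t(v_{t+1}-v)\leq(v_t-v_{t+1})(v_{t+1}-v)\leq\frac{(v_t-v)^2-(v_{t+1}-v)^2}2. \]
A step away from $v$ has size at most $\epsilon\,c(v,X_t)$. So
\[ \sum_{t=1}^T|v_{t+1}-v_t|\leq|v_1-v|+2\epsilon\sum_{t=1}^Tc(v,X_t). \]
Since $c(v_t,X_t)-c(v,X_t)\leq g_t(v_{t+1}-v)+M|v_{t+1}-v_t|$, we obtain
\[ \sum_{t=1}^Tc(v_t,X_t)\leq(1+2\epsilon M)\sum_{t=1}^Tc(v,X_t)+\Big(\frac1{2\epsilon}+M\Big)|X_0-v|. \]
Choose $v$ so that $\E[c(v,X_0)]=\min\{bp,hq\}$, and note that $|X_0-v|\leq c(v,X_0)/(h\wedge b)$. Taking expectations and integrating over $x$,
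\[ \Gamma^T({\bf y})\leq1+2\epsilon M+\frac{1/(2\epsilon)+M}{(h\wedge b)\,T}. \]
Thus $\Gamma({\bf y})\leq1+2\epsilon M$, and $\epsilon$ was arbitrary. \qed

\end{document}
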